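\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\av}{\mathbf{a}}
\newcommand{\dv}{\mathbf{d}}
\newcommand{\gv}{\mathbf{g}}
\newcommand{\rv}{\mathbf{r}}
\newcommand{\sv}{\mathbf{s}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\wv}{\mathbf{w}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\yv}{\mathbf{y}}
\newcommand{\zv}{\mathbf{z}}
\newcommand{\xh}{\hat{\mathbf{x}}}
\newcommand{\Am}{\mathbf{A}}
\newcommand{\Bm}{\mathbf{B}}
\newcommand{\Hm}{\mathbf{H}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\Om}{\boldsymbol{\Omega}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\plim}{plim}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{An Elementary Analysis of the Box-Elastic Net\\ under Matrix Uncertainties}
\author{Claude}
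\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This letter gives a short, self-contained proof of the formulas of Alrashdi, Ben Atitallah and Al-Naffouri for the limiting mean squared error and support recovery rates of the Box-Elastic Net with an imperfectly known Gaussian measurement matrix. The proof uses no Gaussian comparison inequality, no message passing, no smoothing, and no formula for a derivative of the estimator. It rests on two observations about signs. Deleting a measurement does not change the sign of its residual, and this gives an exact identity for the mean angle between the noise and the residual. Whether an entry of the estimate exceeds a given level is decided by the sign of one conditionally Gaussian variable, and this gives the law of that entry.
\end{abstract}

\section{Introduction}
The Box-Elastic Net (Box-EN) is the Elastic Net \cite{zou} restricted to a box. From measurements $\yv=\Hm\xv_0+\zv$ and a noisy copy $\Am$ of the matrix $\Hm$, it estimates the signal $\xv_0$ by
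\begin{equation}\label{eq:ben}
\xh=\argmin_{\xv\in[l,u]^n}\ \|\yv-\Am\xv\|^2+\lambda_1\|\xv\|_1+\lambda_2\|\xv\|^2,
\end{equation}
where $\lambda_1,\lambda_2>0$ and $l\le 0\le u$ are real numbers. For Gaussian matrices, Alrashdi, Ben Atitallah and Al-Naffouri \cite{source} expressed the limiting mean squared error (MSE) of \eqref{eq:ben} through a min-max problem in two scalars. They sketched a proof of this formula, and stated a companion formula for support recovery with the proof omitted.

Results of this kind are usually reached by one of three routes. The first, taken in \cite{source}, is the Convex Gaussian Min-max Theorem (CGMT) \cite{tah,mm,cmw}. It relies on Gordon's comparison inequality to pass to an auxiliary optimization. One must then reduce that problem to scalars, prove that it converges, and show that its value rises when the MSE is forced away from the prediction. The second is Approximate Message Passing \cite{bm}, which needs a state evolution theorem and a proof that the iterates approach $\xh$. The third perturbs the estimator itself, either by leave-one-out expansions with inverse Hessians \cite{ek} or by Stein formulas with the Jacobian of the estimator \cite{bz,bellec}. A recent variant \cite{zltl}, for Lipschitz losses and non-Gaussian data, avoids differentiating the penalty by means of a Hamilton--Jacobi interpolation.

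In this letter, we prove both theorems of \cite{source}, including existence and uniqueness of the scalar solution, without any result from these works. We too remove one row and one column of $\Am$. The laborious part of a leave-one-out analysis is to find \emph{how far} the estimator moves. We need only a crude bound on the move and its \emph{direction}, and convexity supplies both. The kinks of the penalty and the box then need no separate treatment.

Several ingredients are borrowed. Reading the law of an estimator from the sign of a monotone score goes back to Huber \cite{huber}. The closest precedent for our column step is due to Sengupta and Janson \cite[Thm.~2.1]{sj}, who freeze one LASSO coefficient to find its exact conditional law for a fixed design. The conditional normality of a column against a residual computed without it underlies the leave-one-out tests of \cite[Sec.~3.5]{cmw}. The vector $\dv$ below is a version of the debiased estimator \cite{mm,cmw,bz}. Lipschitz bounds for the estimator are used in \cite{bz,bellec}, and the rotation invariance of the residual in \cite{bellec,bellec2}. Viewing the scalar problem as a convex problem over random variables is in the spirit of \cite{bk}, and absorbing a channel estimation error into the noise is standard \cite{hh}. To the best of our knowledge, the angle identity \eqref{eq:angle} and the resulting derivation of the limit are new.

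\section{Problem Setup}
\subsection{System Model}\label{sec:model}
The matrices $\Hm,\Om\in\R^{m\times n}$ have iid $\mathcal N(0,1/n)$ entries, and $\Am=\gamma\Hm+\epsilon\Om$ with $\gamma^2+\epsilon^2=1$. The noise $\zv$ has iid $\mathcal N(0,\sigma_\zv^2)$ entries. The signal $\xv_0$ vanishes outside a support $S$ of size $k$. Its entries on $S$ are iid copies of a variable $X_{\rm on}$ with $\E X_{\rm on}^2=1$; the zero mean assumed in \cite{source} is not needed. The objects $\Hm,\Om,\zv,\xv_0$ are independent, and $n\to\infty$ with $m/n\to\delta\in(0,\infty)$ and $k/n\to\kappa\in(0,1)$.

We write $X_0$ for a typical entry of the signal: it is a copy of $X_{\rm on}$ with probability $\kappa$ and is zero otherwise.\footnote{One symbol serves for both laws in \cite{source}. In its MSE formula the mixture is meant: the expectations there arise as averages over all $n$ entries, and its Bernoulli example carries the factor $\kappa$.} The variable $G$ is standard normal and independent of $X_0$ and $X_{\rm on}$. Put
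\[
\sigma^2:=\sigma_\zv^2+\epsilon^2\kappa .
\]
We assume $\sigma>0$, which holds whenever the signal-to-noise ratio $\kappa/\sigma_\zv^2$ is finite. Remark~2 covers $\sigma=0$.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $C$ denotes constants independent of $n$, and $\Rightarrow$ is convergence in law. The symbols $\plim$, $O_P$ and $o_P$ refer to convergence and boundedness in probability.

\subsection{Performance Metrics}
\noindent\textbf{Mean squared error}: $\mathrm{MSE}:=\frac1n\|\xh-\xv_0\|^2$.

\noindent\textbf{Support recovery}: for a threshold $\xi>0$, the fractions of correct decisions on and off the support are
\[
\Phi_{\xi,\rm on}:=\frac1k\sum_{j\in S}\mathbf 1_{\{|\hat x_j|\ge\xi\}},\qquad
\Phi_{\xi,\rm off}:=\frac1{n-k}\sum_{j\notin S}\mathbf 1_{\{|\hat x_j|\le\xi\}}.
\]

\section{Approach and Proof}\label{sec:proof}
This section proves the two theorems stated in Section~\ref{sec:results}. After two preparatory steps, one row of $\Am$ gives a first scalar equation, and one column gives the law of an entry of $\xh$. Expanding the squared norm of the residual gives a second equation. The two equations identify the solution of the min-max problem.

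\subsection{Three Gaussian Facts}
Besides basic convexity and probability, we use only the following textbook facts.
\begin{itemize}
\item[(F1)] \emph{Poincar\'e inequality} \cite[Thm.~3.20]{blm}, in its usual extension to locally Lipschitz functions: if $\gv$ is a standard normal vector, then $\Var\Psi(\gv)\le\E\|\nabla\Psi(\gv)\|^2$.
\item[(F2)] \emph{Norm bound}: $\E\|\Am\|^4\le C$. This is the integrated form of \cite[Thm.~4.4.5]{vershynin}.
\item[(F3)] \emph{Sheppard's formula} \cite{sheppard}: if $\gv$ is standard normal or uniform on the unit sphere, and $\mathbf p,\mathbf q$ are fixed nonzero vectors, then $\gv^T\mathbf p$ and $\gv^T\mathbf q$ have opposite signs with probability $\angle(\mathbf p,\mathbf q)/\pi$. Indeed, the projection of $\gv$ on a plane containing $\mathbf p$ and $\mathbf q$ has a uniform direction.
\end{itemize}

\subsection{Removing the Matrix Uncertainty}
By symmetry we may take $S=\{1,\dots,k\}$, filled with the first $k$ terms of a single iid sequence. Almost surely, their empirical law tends to the law of $X_{\rm on}$ and $\|\xv_0\|^2/n\to\kappa$. We fix such a sequence and treat $\xv_0$ as deterministic. By dominated convergence, limits in probability proved under this conditioning also hold without it.

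The matrix $\Bm:=\epsilon\Hm-\gamma\Om$ is an independent copy of $\Am$, and $\Hm=\gamma\Am+\epsilon\Bm$. Hence
\[
\yv=\Am\sv+\vv,\qquad \sv:=\gamma\xv_0,\qquad \vv:=\zv+\epsilon\Bm\xv_0 .
\]
Here $\vv\sim\mathcal N(\mathbf 0,\sigma_n^2\Id)$ is independent of $\Am$, and $\sigma_n^2:=\sigma_\zv^2+\epsilon^2\|\xv_0\|^2/n\to\sigma^2$. We take $n$ large enough that $\sigma_n>0$. Define the error and the residual by
\[
\wv:=\xh-\sv,\qquad \rv:=\yv-\Am\xh=\vv-\Am\wv .
\]
Let $f(x):=\frac12(\lambda_1|x|+\lambda_2x^2)$ on $[l,u]$ and $f:=+\infty$ elsewhere. This function is $\lambda_2$-strongly convex, and $\xh$ minimizes $\frac12\|\yv-\Am\xv\|^2+\sum_jf(x_j)$. Thus
\begin{equation}\label{eq:kkt}
(\Am^T\rv)_j\in\partial f(\hat x_j)\quad\text{for all }j.
\end{equation}
The box gives $\|\wv\|\le C\sqrt n$, and comparison with $\xv=\mathbf 0$ gives $\|\rv\|\le\|\yv\|$. The entries of $\yv$ are centered normal with bounded variance, so $\E\|\yv\|^4\le Cn^2$.

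\subsection{Establishing Concentration}
Let $\xh',\rv'$ be the solution and residual for other data $(\Am',\yv')$, and let $\Delta$ denote an unprimed quantity minus its primed version. By \eqref{eq:kkt} and strong convexity, $\lambda_2\|\Delta\xh\|^2\le\langle\Delta(\Am^T\rv),\Delta\xh\rangle$. Substituting
\[
\Delta(\Am^T\rv)=(\Delta\Am)^T\rv+\Am'^T\Delta\rv,\qquad
\Am'\Delta\xh=\Delta\yv-(\Delta\Am)\xh-\Delta\rv,
\]
we obtain the deterministic inequality
\begin{equation}\label{eq:stab}
\lambda_2\|\Delta\xh\|^2+\|\Delta\rv\|^2\le\langle(\Delta\Am)^T\rv,\Delta\xh\rangle+\langle\Delta\yv-(\Delta\Am)\xh,\Delta\rv\rangle .
\end{equation}
When $\yv'=\Am'\sv+\vv'$, we have $\Delta\yv-(\Delta\Am)\xh=\Delta\vv-(\Delta\Am)\wv$. By Cauchy--Schwarz, the left side of \eqref{eq:stab} is then at most
\[
\lambda_2^{-1}\|\Delta\Am\|^2\|\rv\|^2+\big(\|\Delta\vv\|+\|\Delta\Am\|\,\|\wv\|\big)^2 .
\]
So $(\xh,\rv,\vv,\Am^T\rv)$ is a locally Lipschitz function of the standard normal vector $(\sqrt n\Am,\vv/\sigma_n)$, with local constant at most $C(1+\|\Am\|)(1+\|\yv\|/\sqrt n)$. By (F1) and (F2),
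\begin{equation}\label{eq:conc}
\Var\Psi(\xh,\rv,\vv,\Am^T\rv)\le C\quad\text{for every 1-Lipschitz function }\Psi .
\end{equation}

In particular, after division by $\sqrt n$, the norms of $\wv$, $\rv$, $\vv$ and $\vv-\rv$ have bounded means and vanishing variances. Every subsequence therefore has a further subsequence along which
\begin{equation}\label{eq:lim}
\frac{\|\wv\|^2}n\to q,\qquad \frac{\|\rv\|^2}n\to\rho^2,\qquad \frac{\vv^T\rv}n\to b_*\sigma^2,\qquad \frac{\|\vv\|^2}n\to\delta\sigma^2
\end{equation}
in $L^1$, for some constants $q,\rho\ge0$ and $b_*\in\R$. We work along such a subsequence. This suffices, because the limits we find will not depend on it.

\subsection{Deleting One Measurement}
We show that
\begin{equation}\label{eq:row}
\rho>0,\qquad b_*>0,\qquad\text{and}\qquad \delta\tau_*^2=\sigma^2+q\quad\text{for }\tau_*:=\rho/b_* .
\end{equation}
Let $\av^T$ be the first row of $\Am$, and let $\xh'$ be the solution computed without the first measurement. Put $\wv':=\xh'-\sv$ and
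\[
\tilde r:=y_1-\av^T\xh'=v_1-\av^T\wv'.
\]
Since $\wv'$ is independent of $(v_1,\av)$, the conditional law of $\tilde r$ given $\wv'$ is centered normal with variance at least $\sigma_n^2$.

The objective without the first measurement is $\lambda_2$-strongly convex. It has the subgradient $\mathbf 0$ at $\xh'$ and the subgradient $r_1\av$ at $\xh$. Hence
\[
\lambda_2\|\xh-\xh'\|^2\le r_1\av^T(\xh-\xh')=r_1(\tilde r-r_1),
\]
and consequently
\begin{equation}\label{eq:loo}
\|\wv-\wv'\|\le\frac{\|\av\|\,|r_1|}{\lambda_2},\qquad
|\tilde r|\le\Big(1+\frac{\|\av\|^2}{\lambda_2}\Big)|r_1|,\qquad
r_1\tilde r\ge r_1^2 .
\end{equation}
Now $\|\av\|=O_P(1)$ and $\E r_1^2=\E\|\rv\|^2/m\to\rho^2/\delta$. The first bound in \eqref{eq:loo} thus gives $\plim\|\wv'\|^2/n=q$. The second gives $\rho>0$, because $\tilde r$ does not tend to zero in probability. It also gives $r_1\ne0$ almost surely. By the third, \emph{$r_1$ and $\tilde r$ have the same sign}, so that
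\[
\Pb[v_1r_1<0]=\Pb[v_1\tilde r<0].
\]

We evaluate both sides by (F3). For an orthogonal matrix $\mathbf O$, replacing $(\Am,\vv)$ by $(\mathbf O\Am,\mathbf O\vv)$ preserves their law, leaves $\xh$ unchanged, and turns $\rv$ into $\mathbf O\rv$. So $(v_1,r_1)$ has the law of $(\gv^T\vv,\gv^T\rv)$ for every unit vector $\gv$, and hence for an independent uniform one. On the other side, $v_1$ and $\tilde r$ are the inner products of the standard normal vector $(v_1/\sigma_n,\sqrt n\,\av)$ with $(\sigma_n,\mathbf 0)$ and $(\sigma_n,-\wv'/\sqrt n)$. We arrive at the exact identity
\begin{equation}\label{eq:angle}
\E\arccos\frac{\vv^T\rv}{\|\vv\|\,\|\rv\|}=\E\arccos\frac{\sigma_n}{\sqrt{\sigma_n^2+\|\wv'\|^2/n}} .
\end{equation}
Both cosines converge in probability to constants. By bounded convergence the constants are equal:
\[
\frac{b_*\sigma}{\sqrt\delta\,\rho}=\frac{\sigma}{\sqrt{\sigma^2+q}} .
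\]
This proves \eqref{eq:row}.

\subsection{Freezing One Coordinate}
As in \cite{source}, let $\eta(a;\lambda,l,u)$ and $e(a;\lambda,l,u)$ be the minimizer and the minimum of $\frac12(x-a)^2+\lambda|x|$ over $x\in[l,u]$. Thus $\eta$ soft-thresholds $a$ at level $\lambda$ and clips the result to $[l,u]$. For $b>0$, $\theta=b+\lambda_2$, $c\in\R$ and $x\in[l,u]$,
\begin{equation}\label{eq:square}
b(x-c)^2+2f(x)=2\theta\Big[\frac12\Big(x-\frac{bc}\theta\Big)^2+\frac{\lambda_1}{2\theta}|x|\Big]+\Big(b-\frac{b^2}\theta\Big)c^2 .
\end{equation}
The minimizer in $x$ is $T_b(c):=\eta(\frac{bc}{\theta};\frac{\lambda_1}{2\theta},l,u)$, and it is characterized by $b(c-x)\in\partial f(x)$. Both $T_b(c)$ and $c-T_b(c)$ are continuous and nondecreasing in $c$. Writing $T:=T_{b_*}$, we can restate \eqref{eq:kkt} as
\begin{equation}\label{eq:prox}
\hat x_j=T(d_j),\qquad\text{where}\quad \dv:=\xh+\Am^T\rv/b_* .
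\end{equation}

Let $J$ be a random index, independent of $(\Am,\vv)$, such that $x_{0,J}\Rightarrow X$ for some variable $X$. We show that, with $G$ independent of $X$,
\begin{equation}\label{eq:col}
(x_{0,J},\,d_J)\Rightarrow(X,\ \gamma X+\tau_*G).
\end{equation}
Fix $c\in\R$ and put $t:=T(c)$. Let $\av_J$ be the $J$th column of $\Am$, and let $\Am_{-J}$ consist of the other columns. Let $\rv^t$ be the residual when $x_J$ is frozen at $t$, that is, the residual for the data $(\Am_{-J},\yv-t\av_J)$. The frozen version of $d_J$ is
\[
d^t:=t+\av_J^T\rv^t/b_* .
\]

We first compare $d^t$ with $d_J$. Freezing $x_J$ at $\hat x_J$ returns the residual $\rv$. So \eqref{eq:stab}, with $\Delta\Am=\mathbf 0$, gives
\begin{equation}\label{eq:mono}
\|\rv^t-\rv\|^2\le(\hat x_J-t)\,\av_J^T(\rv^t-\rv).
\end{equation}
By \eqref{eq:prox}, $\hat x_J-t=T(d_J)-T(c)$ and
\[
d^t-c=\big[(d_J-T(d_J))-(c-T(c))\big]+\av_J^T(\rv^t-\rv)/b_* .
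\]
By monotonicity and \eqref{eq:mono}, both terms on the right are $\le0$ if $d_J\le c$, and both are $\ge0$ if $d_J\ge c$. Therefore
\begin{equation}\label{eq:sandwich}
\{d^t<c\}\subseteq\{d_J\le c\}\subseteq\{d^t\le c\}.
\end{equation}

It remains to find the law of $d^t$. Put $\alpha:=s_J-t$, $\tilde\vv:=\vv+\alpha\av_J$ and $N:=n\sigma_n^2+\alpha^2$. Since $\yv-t\av_J=\Am_{-J}\sv_{-J}+\tilde\vv$, the vector $\rv^t$ is a function of $(J,\Am_{-J},\tilde\vv)$. Given this triple, $\av_J$ is normal with mean $\alpha\tilde\vv/N$ and covariance $(\sigma_n^2/N)\Id$, by linear regression of each entry of $\av_J$ on that of $\tilde\vv$. Hence
\[
\av_J^T\rv^t=\alpha\,\frac{\tilde\vv^T\rv^t}{N}+\frac{\sigma_n\|\rv^t\|}{\sqrt N}\,G_n ,
\]
where $G_n$ is standard normal and independent of $J$. The quantities $\alpha$ and $\|\tilde\vv-\vv\|$ are $O_P(1)$. So is $\|\rv^t-\rv\|$, which is at most $(u-l)\|\av_J\|$ by \eqref{eq:mono}. Thus \eqref{eq:lim} gives $\av_J^T\rv^t=b_*\alpha+\rho G_n+o_P(1)$, that is,
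\[
d^t=\gamma x_{0,J}+\tau_*G_n+o_P(1).
\]
The variable $\gamma X+\tau_*G$ has no atoms. So \eqref{eq:sandwich} yields
\[
\Pb[x_{0,J}\le x,\ d_J\le c]\to\Pb[X\le x,\ \gamma X+\tau_*G\le c]
\]
for every $c$ and every $x$ that is not an atom of $X$. This proves \eqref{eq:col}.

\subsection{Identifying the Scalar Optimization}\label{sec:scalar}
Take $J$ uniform on $\{1,\dots,n\}$, so that $X=X_0$. Set $\beta_*:=2\rho$, so that $b_*=\beta_*/(2\tau_*)$, and put
\[
\hat X:=T(\gamma X_0+\tau_*G),\qquad W_*:=\hat X-\gamma X_0 .
\]
By \eqref{eq:prox} and \eqref{eq:col},
\[
\big(x_{0,J},\ \hat x_J,\ w_J,\ (\Am^T\rv)_J\big)\Rightarrow\big(X_0,\ \hat X,\ W_*,\ \rho G-b_*W_*\big).
\]
The variables $x_{0,J}^2$ are uniformly integrable, because their means tend to $\E X_0^2=\kappa$. Also $\hat x_J$ is bounded, and $\E(\Am^T\rv)_J^2\le\E[\|\Am\|^2\|\yv\|^2]/n\le C$. Hence $w_J^2$, $w_J(\Am^T\rv)_J$ and $(\hat x_J-x_{0,J})^2$ are uniformly integrable, and their means converge. In particular, $q=\E W_*^2$.

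Now take expectations in $\|\rv\|^2=\vv^T\rv-\wv^T\Am^T\rv$ and divide by $n$. In the limit,
\[
\rho^2=b_*(\sigma^2+q)-\rho\,\E[GW_*].
\]
Together with \eqref{eq:row}, this gives
\begin{equation}\label{eq:fp}
\delta\tau_*^2=\sigma^2+\E W_*^2,\qquad \frac{\beta_*}2=\delta\tau_*-\E[GW_*].
\end{equation}

We check that \eqref{eq:fp} singles out the solution of the min-max problem of \cite{source}. For $\tau,\beta>0$ and $\theta=\frac\beta{2\tau}+\lambda_2$, its objective is
\begin{equation}\label{eq:D}
\begin{split}
D(\tau,\beta):={}&\frac{\beta\tau\delta}2+\frac{\beta\sigma_\zv^2}{2\tau}-\frac{\beta^2}{4\theta}(\theta+1)+\Big(\frac\beta{2\tau}-\frac{\beta^2\gamma^2}{4\theta\tau^2}\Big)\kappa\\
&+2\theta\,\E\, e\Big(\frac{\gamma\beta}{2\theta\tau}X_0+\frac\beta{2\theta}G;\frac{\lambda_1}{2\theta},l,u\Big).
\end{split}
\end{equation}
This is the minimum, over square-integrable functions $W$ of $(X_0,G)$, of
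\[
K(\tau,\beta,W):=\frac{\beta\tau\delta}2+\frac\beta{2\tau}\big(\sigma^2+\E W^2\big)-\frac{\beta^2}4-\beta\,\E[GW]+2\,\E f(\gamma X_0+W).
\]
To see it, put $b=\beta/(2\tau)$, $x=\gamma X_0+W$ and $c=\gamma X_0+\tau G$, so that $bW^2-\beta GW=b(x-c)^2-b\tau^2G^2$. Minimize pointwise by \eqref{eq:square}, and use $\E c^2=\gamma^2\kappa+\tau^2$ and $\sigma^2+\gamma^2\kappa=\sigma_\zv^2+\kappa$. The minimum is attained at $W=T_b(c)-\gamma X_0$, which equals $W_*$ at $(\tau_*,\beta_*)$.

By \eqref{eq:fp}, $K(\tau_*,\beta,W_*)$ equals $\beta\beta_*/2-\beta^2/4$ plus a constant. Hence
\begin{equation}\label{eq:beta}
D(\tau_*,\beta)\le K(\tau_*,\beta,W_*)=D(\tau_*,\beta_*)-\tfrac14(\beta-\beta_*)^2 .
\end{equation}
Next, $b_*(\tau_*G-W_*)\in\partial f(\hat X)$, so strong convexity gives
\[
2f(\gamma X_0+W)\ge2f(\hat X)+\beta_*\Big(G-\frac{W_*}{\tau_*}\Big)(W-W_*)+\lambda_2(W-W_*)^2 .
\]
Inserting this in $K$ and substituting $\delta=(\sigma^2+\E W_*^2)/\tau_*^2$, we get
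\begin{equation}\label{eq:tau}
K(\tau,\beta_*,W)-D(\tau_*,\beta_*)\ge\frac{\beta_*\tau}2\Big[\Big(\frac\sigma\tau-\frac\sigma{\tau_*}\Big)^2+\E\Big(\frac W\tau-\frac{W_*}{\tau_*}\Big)^2\Big]+\lambda_2\E(W-W_*)^2 .
\end{equation}
Since $\sigma^2+\E W_*^2=\delta\tau_*^2>0$, the right side vanishes only if $W=W_*$ and $\tau=\tau_*$. From \eqref{eq:beta} and \eqref{eq:tau},
\begin{equation}\label{eq:saddle}
D(\tau_*,\beta)<D(\tau_*,\beta_*)<D(\tau,\beta_*)\qquad\text{for all }\beta\ne\beta_*,\ \tau\ne\tau_* .
\end{equation}
So $\tau_*$ is the only minimizer of $\sup_{\beta>0}D(\cdot,\beta)$, and $\beta_*$ is the only maximizer of $D(\tau_*,\cdot)$. In other words, $\min_{\tau>0}\max_{\beta>0}D$ has the unique solution $(\tau_*,\beta_*)$. In particular, this pair does not depend on the subsequence or on the realization of the signal.

\subsection{Evaluating the Metrics}\label{sec:metrics}
Section~\ref{sec:scalar} showed that $\E[\mathrm{MSE}]=\E(\hat x_J-x_{0,J})^2\to\E(\hat X-X_0)^2$. By \eqref{eq:conc}, $\Var\sqrt{\mathrm{MSE}}\le C/n$. Expanding the square and using \eqref{eq:fp}, we conclude that
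\begin{equation}\label{eq:mse}
\begin{split}
\plim\mathrm{MSE}=\E(\hat X-X_0)^2&=\E W_*^2+\epsilon^2\kappa+2(\gamma-1)\E[\hat XX_0]\\
&=\delta\tau_*^2-\sigma_\zv^2+2(\gamma-1)\E[\hat XX_0].
\end{split}
\end{equation}

For support recovery, take $J$ uniform on $S$, and let $\varphi$ be bounded and Lipschitz. The average $\frac1k\sum_{j\in S}\varphi(d_j)$ has mean tending to $\E\varphi(\gamma X_{\rm on}+\tau_*G)$ by \eqref{eq:col}, and variance $O(1/k)$ by \eqref{eq:conc}. Since $T$ is monotone, the set $\{c:|T(c)|\ge\xi\}$ has at most two boundary points, and the limit law has no atoms. Squeezing the indicator of this set between Lipschitz functions gives the first limit in
\begin{equation}\label{eq:supp}
\plim\Phi_{\xi,\rm on}=\Pb\big[|T(\gamma X_{\rm on}+\tau_*G)|\ge\xi\big],\qquad
\plim\Phi_{\xi,\rm off}=\Pb\big[|T(\tau_*G)|\le\xi\big].
\end{equation}
The second follows in the same way, with $J$ uniform off $S$, $X=0$, and the interval $\{c:|T(c)|\le\xi\}$.

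\section{Main Results}\label{sec:results}
We now write $T$ in terms of $\eta$. Then \eqref{eq:saddle} and \eqref{eq:mse} become Theorem~1 of \cite{source}, and \eqref{eq:supp} becomes its Theorem~2.

\begin{theorem}[MSE of the Box-EN]\label{thm:mse}
Let $\lambda_1,\lambda_2>0$, and let $\xh$ solve \eqref{eq:ben} in the model of Section~\ref{sec:model}. The problem $\min_{\tau>0}\max_{\beta>0}D(\tau,\beta)$, with $D$ given by \eqref{eq:D}, has a unique solution $(\tau_*,\beta_*)$. With $\theta_*=\frac{\beta_*}{2\tau_*}+\lambda_2$,
\[
\plim\frac1n\|\xh-\xv_0\|^2=\delta\tau_*^2-\sigma_\zv^2+2(\gamma-1)\,\E\Big[\eta\Big(\frac{\gamma\beta_*}{2\theta_*\tau_*}X_0+\frac{\beta_*}{2\theta_*}G;\frac{\lambda_1}{2\theta_*},l,u\Big)X_0\Big].
\]
\end{theorem}

\noindent\textit{Remark} 1 (Meaning of the Scalars). The proof builds the saddle point from the estimator, so no separate existence argument is needed. The number $\beta_*/2$ is the limit of $\|\rv\|/\sqrt n$, and $\tau_*$ is the standard deviation of the limiting Gaussian noise in an entry of $\dv$.

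\begin{theorem}[Support recovery of the Box-EN]
In the setting of Theorem~\ref{thm:mse}, for every $\xi>0$,
\begin{align*}
\plim\Phi_{\xi,\rm on}&=\Pb\Big[\Big|\eta\Big(\frac{\gamma\beta_*}{2\theta_*\tau_*}X_{\rm on}+\frac{\beta_*}{2\theta_*}G;\frac{\lambda_1}{2\theta_*},l,u\Big)\Big|\ge\xi\Big],\\
\plim\Phi_{\xi,\rm off}&=\Pb\Big[\Big|\eta\Big(\frac{\beta_*}{2\theta_*}G;\frac{\lambda_1}{2\theta_*},l,u\Big)\Big|\le\xi\Big].
\end{align*}
\end{theorem}

\noindent\textit{Remark} 2 (No Noise and No Uncertainty). Both theorems extend to $\sigma_\zv=\epsilon=0$. Fix $\epsilon=0$ and let $\sigma_\zv\downarrow0$. Since $T$ is nondecreasing and $(b_*/\theta_*)$-Lipschitz, $0\le\E[GW_*]\le\tau_*b_*/\lambda_2$. The second equation in \eqref{eq:fp} then gives $\delta\lambda_2/(1+\lambda_2)\le b_*\le\delta$. The first keeps $\tau_*$ bounded, because $\hat X\in[l,u]$. It also keeps $\tau_*$ away from zero, because $|T(c)|\le\frac{\delta}{\delta+\lambda_2}|c|$ implies
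\[
\sqrt\delta\,\tau_*\ge(\E W_*^2)^{1/2}\ge\sqrt\kappa-\frac{\delta}{\delta+\lambda_2}\sqrt{\kappa+\tau_*^2}.
\]
So $(\tau_*,\beta_*)$ has a limit point in $(0,\infty)^2$. By dominated convergence this point solves \eqref{eq:fp} with $\sigma=0$. It therefore satisfies \eqref{eq:saddle}, whose derivation from \eqref{eq:fp} did not use $\sigma>0$. Finally, by \eqref{eq:stab}, removing $\zv$ moves $\xh$ and $\Am^T\rv$ by at most $C(1+\|\Am\|)\|\zv\|$. This has mean at most $C\sigma_\zv\sqrt n$, with $C$ independent of $\sigma_\zv$. The limits of $\sqrt{\mathrm{MSE}}$ and of the Lipschitz averages in Section~\ref{sec:metrics} thus pass to $\sigma_\zv=0$, and \eqref{eq:mse} and \eqref{eq:supp} follow as before.

\section{Conclusions}
We have derived the limiting MSE and support recovery rates of the Box-EN directly from its optimality condition. The sign of one residual gives the first equation in \eqref{eq:fp}, a frozen coordinate gives the law of an entry, and the norm of the residual gives the second equation. No auxiliary random optimization is introduced, so there is no minimum to exchange with a maximum and no random objective whose convergence must be proved. The formulas are those of \cite{source}, where simulations illustrating them can be found.

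\end{document}
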